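# OVERFITTING WITHOUT BIAS: CENTRAL LIMIT THEOREMS FOR DIRECTIONAL BEST SUBSET SELECTION AND RIFLE

Claude

*Autonomous unpublished manuscript*

An $l_0$-constrained estimator that keeps $k$ covariates when only $s<k$ matter must contain false positives. We ask what they do to its limiting distribution. For correlated Gaussian designs and coefficients above the selection threshold, linear contrasts of the best subset estimator are asymptotically normal with no bias, even when the estimator is inconsistent in $l_2$. If $2(k-s)\log(p/(k-s))/n\to\delta$, the oracle variance is multiplied by $2-e^{-\delta}$, and the textbook $t$-statistic has variance $2e^{\delta}-1$. The unit-length direction is biased, but only through its normalization, and we compute this bias. For all fixed points of the RIFLE algorithm, we show that the bias has exact order $k\log p/n$.

## 1. INTRODUCTION

Let the data follow the high-dimensional linear model

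$$Y=X\beta+U,\tag{1}$$

where $X\in\mathbb R^{n\times p}$, $p\ge n$, and $\beta$ has support $S$ of size $s$. Sauvenier and Van Bellegem (2026), hereafter SVB, identify the direction $\phi^\star=\beta/\|\beta\|$ as a generalized eigenvector. They estimate it by *directional best subset selection*,

$$\hat\phi\in\operatorname*{argmax}_{\|\phi\|=1,\ \|\phi\|_0\le k}\frac{(\phi^\top X^\top Y)^2}{\phi^\top X^\top X\phi}.\tag{2}$$

With the appropriate sign, $\hat\phi=\hat\beta/\|\hat\beta\|$, where

$$\hat\beta\in\operatorname*{argmin}_{\|b\|_0\le k}\|Y-Xb\|^2\tag{3}$$

is the best subset estimator. SVB approximate (2) by Loaded-RIFLE, whose last stage is the RIFLE algorithm of Tan et al. (2018), run with $k>s$. Their central limit theorem (CLT) contains an unobservable bias, and they leave its rate open.

Taking $k>s$ forces at least $m=k-s$ false positives into the model. They are chosen for their correlation with the error, and they may be correlated with the relevant covariates. Their coefficients have order $\sqrt{\log p/n}$, which exceeds the scale of a CLT. *What do they do to the limiting distribution of a given contrast?*

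We show that they have only two effects. They add noise, which raises the variance by a factor smaller than two. They also lengthen $\hat\beta$, which biases $\hat\phi$ but leaves the coefficients and their ratios centered. Both effects are governed by

$$\delta_n=\frac{2m\log(p/m)}{n}.$$

Table 1 summarizes the results for (2) and (3). Here "oracle" refers to least squares on $S$.

**TABLE 1.** Effect of $m$ false positives

| Regime | Contrasts of $\hat\beta$ | Textbook $t$-statistic | Contrasts of $\hat\phi$ |
|---|---|---|---|
| $m\log p=o(\sqrt n)$ | oracle law | $\mathcal N(0,1)$ | oracle law |
| $\sqrt n\lesssim m\log p=o(n)$ | oracle law | $\mathcal N(0,1)$ | bias along $\phi^\star$ |
| $\delta_n\to\delta>0$ | centered, oracle variance times $2-e^{-\delta}$ | $\mathcal N(0,2e^\delta-1)$ | shrunk by a constant factor |

Oracle limit laws are usually deduced from exact selection (Fan and Li, 2001; Shen et al., 2013). Zhao, Witten, and Shojaie (2021) weaken this requirement for the Lasso to an asymptotically deterministic selected set. Neither property holds for (3) with $k>s$. In fixed dimension, selection that overfits generally produces non-normal limits (Pötscher, 1991).

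Debiasing and double selection need no lower bound on the coefficients, but their standard theory requires $s\log p=o(\sqrt n)$ (Belloni, Chernozhukov, and Hansen, 2014; Zhang and Zhang, 2014). Bellec and Zhang (2023) go beyond that range for debiased convex estimators with a known design covariance. Their arguments use Lipschitz dependence on the data, which (3) lacks.

For overfitted best subsets, Fan, Guo, and Hao (2012) show that spurious correlation deflates the residual variance. Fan, Shao, and Zhou (2018) approximate the law of the largest spurious correlation, for subset sizes up to roughly $n^{1/7}/\log p$. Guo, Zhu, and Fan (2020) prove sure screening. None of these gives the law of the coefficients, and we know of no earlier bias-free CLT for (3) with $k>s$.

The quantity $e^{-\delta}$ is the Gaussian distortion-rate function. Its role in fitting noise by sparse regression is known from source coding (Venkataramanan, Joseph, and Tatikonda, 2014). Our proofs also borrow the graph of strong correlations used by Jin, Zhang, and Zhang (2014), and the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986).

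Section 2 states the assumptions and locates the false positives. Section 3 contains the limit theorems, including the one for RIFLE, and Section 4 concludes. Proofs are in the Appendix.

## 2. LOCATION OF THE FALSE POSITIVES

Limits are taken as $n\to\infty$. The quantities $p,s,k,\beta,\Sigma$ are deterministic and may depend on $n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $X_j$ for the $j$th *column* of $X$, and $\hat S$ for the set of $k$ covariates selected by (3).

**ASSUMPTION 1.** *There are constants $K>1$ and $\sigma>0$ such that:*

1. *the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$;*
2. *$U$ is independent of $X$, and $\|U\|^2/n\to\sigma^2$ in probability;*
3. *$p\ge n$, $\ \log p=o(n)$, $\ 1\le s<k\le p^{1-1/K}$, and $k\log p\le Kn$.*

The errors need not be Gaussian or mutually independent. Let $\tau=(k\log p)^{-2}$, and let $\nu(v)$ be the number of entries of a vector $v$ that exceed $\tau$ in absolute value.

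**ASSUMPTION 2.** *For constants $B$ and $\theta>0$,*

$$\min_{j\in S}|\beta_j|\ge B\sigma\sqrt{\frac{\log p}{n}},\qquad s\le p^\theta,\qquad \max_j\nu(\Sigma e_j)\le p^\theta .$$

*A deterministic unit vector $w$ is called* admissible *if $\nu(w)\le p^\theta$.*

In all results, $B$ is large enough and $\theta$ is small enough in terms of $K$ alone. In Theorem 3, they also depend on the step size.

**Example 1.** Since $\nu(v)\le\|v\|^2(k\log p)^4$, the last two conditions of Assumption 2 hold for *every* $\Sigma$ in Assumption 1 when $k\le p^{\theta/5}$. Every unit vector is then admissible. This covers all $k$ allowed by Assumption 1 when $p\ge n^{5/\theta}$. If $|\Sigma_{ij}|$ decays geometrically in $|i-j|$, the condition on $\Sigma$ holds with no further restriction on $k$ or $p$.

Join two indices $i\ne j$ by an edge when $|\Sigma_{ij}|>\tau$.

**THEOREM 1.** *Suppose that Assumptions 1 and 2 hold. Let $W_0$ be a deterministic set of at most $p^\theta$ indices. Let $W$ consist of $W_0$, $S$, and all neighbors of $S$. Then*

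$$\mathbb P(\hat S\cap W=S)\to1 .$$

Thus all relevant covariates are selected, and the false positives avoid every covariate that is appreciably correlated with them. The required signal strength does not grow with $k$. For comparison, Theorem 2.3 of Guo et al. (2020), which covers fixed designs and near-optimal subsets, requires coefficients of order $\sigma\sqrt{m\log p/n}$ in a well-conditioned design.

The proof is an exchange argument. Each place in the model is worth a constant times $\log p$ in residual sum of squares, because there are $p$ candidates to fill it. A cluster of false positives attached to $W$ is drawn from far fewer candidates and cannot earn as much. The difficulty is that the other false positives adapt to the cluster and can fit a constant fraction of the noise. Lemma A3 controls this adaptation.

## 3. LIMIT THEORY UNDER OVERFITTING

For $w\in\mathbb R^p$, let $V(w)=w_S^\top\Sigma_{SS}^{-1}w_S$. The oracle estimator $\hat\beta^o$ has asymptotic variance $\sigma^2V(w)/n$ in direction $w$.

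### 3.1. Best Subset Selection

The textbook $t$-statistic, which ignores the selection step, is

$$T_n(w)=\frac{w^\top(\hat\beta-\beta)}{\hat\sigma\,\big(w_{\hat S}^\top(X_{\hat S}^\top X_{\hat S})^{-1}w_{\hat S}\big)^{1/2}},\qquad \hat\sigma^2=\frac{\|Y-X\hat\beta\|^2}{n-k}.$$

**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold and $\delta_n\to\delta\in[0,\infty)$. Let $w$ be admissible with $V(w)\to V$. Then*

$$\sqrt n\,w^\top(\hat\beta-\beta)\ \xrightarrow{d}\ \mathcal N\big(0,(2-e^{-\delta})\sigma^2V\big),\tag{4}$$

*while $\|\hat\beta-\beta\|^2\to\sigma^2(1-e^{-\delta})$ in probability. If $V>0$, then*

$$T_n(w)\ \xrightarrow{d}\ \mathcal N(0,\,2e^{\delta}-1).\tag{5}$$

When $\delta>0$, every admissible contrast is estimated at rate $n^{-1/2}$, although the vector is not estimated consistently. By (5), textbook confidence intervals are asymptotically valid exactly when $\hat\beta$ is consistent in $l_2$.

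**Example 2.** At $\delta=\log2$, the variance is $3/2$ times the oracle variance, and a nominal 95% interval has limiting coverage of about 74%. If $s\log p=o(n)$, then $\delta_n-2k\log(p/k)/n\to0$. Validity is therefore restored, for every $\delta$, by multiplying the textbook standard error by the known number

$$\big(2(p/k)^{2k/n}-1\big)^{1/2}.$$

### 3.2. The Direction

In the remaining results, $\|\beta\|$ is bounded away from zero and infinity. Define

$$\bar w=\frac{w-(w^\top\phi^\star)\phi^\star}{\|\beta\|},\qquad \omega_n=\frac{\|\hat\beta_S\|}{\|\hat\beta\|}.$$

**COROLLARY 1.** *Suppose that Assumptions 1 and 2 hold, $\delta_n\to\delta$, and $s=o(\sqrt n)$. Let $w$ be admissible.*

*(i) We have $\omega_n^{-2}-1=(1+o_p(1))\,\sigma^2(1-e^{-\delta_n})/\|\beta\|^2$. If $V(\bar w)\to\bar V$, then*

$$\sqrt n\,w^\top(\hat\phi/\omega_n-\phi^\star)\ \xrightarrow{d}\ \mathcal N\big(0,(2-e^{-\delta})\sigma^2\bar V\big).$$

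*(ii) Let $u$ be admissible with $|u^\top\beta|$ bounded away from zero. Set $\tilde w=\big(w-u\,w^\top\beta/u^\top\beta\big)/u^\top\beta$. If $V(\tilde w)\to\tilde V$, then*

$$\sqrt n\left(\frac{w^\top\hat\beta}{u^\top\hat\beta}-\frac{w^\top\beta}{u^\top\beta}\right)\ \xrightarrow{d}\ \mathcal N\big(0,(2-e^{-\delta})\sigma^2\tilde V\big).$$

By (i), $\hat\phi$ is centered at $\omega_n\phi^\star$. When $\delta=0$, its bias is

$$(\omega_n-1)\phi^\star=-(1+o_p(1))\,\frac{\sigma^2}{\|\beta\|^2}\,\frac{m\log(p/m)}{n}\,\phi^\star .\tag{6}$$

SVB note that unit length is one of several possible normalizations. Part (ii) shows that the choice matters for inference: fixing the scale by a numeraire coefficient removes the bias.

### 3.3. Fixed Points of RIFLE

Let $\hat\Sigma=X^\top X/n$, $\hat c=X^\top Y/n$, and $\lambda(\phi)=(\phi^\top\hat c)^2/\phi^\top\hat\Sigma\phi$. One RIFLE iteration with step size $\eta$ computes

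$$\phi+\frac{\eta}{\lambda(\phi)}\big(\hat c\hat c^\top-\lambda(\phi)\hat\Sigma\big)\phi,\tag{7}$$

keeps its $k$ largest entries in absolute value, and rescales to unit length. Let $\Phi_\eta$ be the set of fixed points, with ties broken in any way and the sign chosen so that $\phi^\top\hat c>0$. These are the possible converged outputs of RIFLE and Loaded-RIFLE, over all initial vectors.

**THEOREM 3.** *Fix $\eta>0$. Suppose that Assumptions 1 and 2 hold, $k\ge Bs$, and $k^2\log p=o(n)$. Then, for every admissible $w$,*

$$\sup_{\phi\in\Phi_\eta}\big|w^\top(\phi-\phi^\star)-\bar w^\top(\hat\beta^o-\beta)\big|=O_p\Big(\frac{k\log p}{n}\Big)+o_p(n^{-1/2}).\tag{8}$$

*There are constants $c',C'>0$ such that, with probability tending to one, every $\phi\in\Phi_\eta$ satisfies*

$$c'\,\frac{k\log p}{n}\le1-\phi^\top\phi^\star\le C'\,\frac{k\log p}{n}.\tag{9}$$

*If $\eta$ is small enough in terms of $K$, then $\hat\phi\in\Phi_\eta$ with probability tending to one.*

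For $w=\phi^\star$ we have $\bar w=0$, so (9) shows that the order $k\log p/n$ in (8) is attained. Within the range of the theorem, a fixed point therefore obeys the oracle CLT for all admissible contrasts if and only if $k\log p=o(\sqrt n)$. This settles the order of the bias that SVB ask about, for Gaussian designs and converged iterates. No condition on the initial vector is needed.

## 4. CONCLUSION

The false positives of best subset selection act on a given contrast like independent noise. They leave it centered, raise its variance by the factor $2-e^{-\delta}$, and lower the residual variance by the factor $e^{-\delta}$. The bias of the estimated direction comes from dividing by a norm that they have inflated.

The results use Gaussian covariates and a deterministic $k$. They also use a lower bound on the nonzero coefficients, so they are not uniform over all sparse vectors (Leeb and Pötscher, 2005). Beyond $k^2\log p=o(n)$, they concern the exact solution of (2) rather than RIFLE. Whether (4) holds for every well-conditioned $\Sigma$ when $k$ exceeds a small power of $p$ remains open.

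## REFERENCES

Bellec, P. C., & Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Annals of Statistics*, 51, 391–436.

Belloni, A., Chernozhukov, V., & Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies*, 81, 608–650.

Fan, J., Guo, S., & Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *Journal of the Royal Statistical Society B*, 74, 37–65.

Fan, J., & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.

Fan, J., Shao, Q.-M., & Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Annals of Statistics*, 46, 989–1017.

Guo, Y., Zhu, Z., & Fan, J. (2020). *Best subset selection is robust against design dependence*. Preprint, arXiv:2007.01478.

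Jain, P., Tewari, A., & Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems*, 27.

Jin, J., Zhang, C.-H., & Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, 15, 2723–2772.

Leeb, H., & Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory*, 21, 21–59.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and analysis*, Lecture Notes in Mathematics 1206 (pp. 167–241). Springer.

Pötscher, B. M. (1991). Effects of model selection on inference. *Econometric Theory*, 7, 163–185.

Sauvenier, M., & Van Bellegem, S. (2026). Direction identification and minimax estimation in high-dimensional sparse regression via a generalized eigenvalue approach. *Econometric Theory*. doi:10.1017/S0266466626100334.

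Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Advances in Mathematics*, 200, 125–135.

Shen, X., Pan, W., Zhu, Y., & Zhou, H. (2013). On constrained and regularized high-dimensional regression. *Annals of the Institute of Statistical Mathematics*, 65, 807–832.

Tan, K. M., Wang, Z., Liu, H., & Zhang, T. (2018). Sparse generalized eigenvalue problem: Optimal statistical rates via truncated Rayleigh flow. *Journal of the Royal Statistical Society B*, 80, 1057–1086.

Venkataramanan, R., Joseph, A., & Tatikonda, S. (2014). Lossy compression via sparse linear regression: Performance under minimum-distance encoding. *IEEE Transactions on Information Theory*, 60, 3254–3264.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Zhang, C.-H., & Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B*, 76, 217–242.

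Zhao, S., Witten, D., & Shojaie, A. (2021). In defense of the indefensible: A very naïve approach to high-dimensional inference. *Statistical Science*, 36, 562–577.

## A. APPENDIX

### A.1. Conventions

Write $\ell=\log p$ and $L=\log(p/m)$. Assumption 1 gives $\ell/K\le L\le\ell$, $k=o(n)$, and $\delta_n\le2K$. We abbreviate "with probability tending to one" by w.h.p., and we take $n$ large. Constants $c,C,c_i,C_i$ depend only on $K$, and also on $\eta$ in Section A.7. They never depend on $B$ or $\theta$.

**Reduction to Gaussian errors.** All our statistics depend on $(X,U)$ through its Gram matrix. Let $U'\sim\mathcal N(0,I_n)$ be independent of $(X,U)$, and let $\tilde\sigma=\|U\|/\|U'\|$. By the rotational invariance of $X$, replacing $U$ by $\tilde\sigma U'$ preserves the law of this matrix. Now divide the response by $\tilde\sigma$, which tends to $\sigma$ in probability.

By Slutsky's lemma, we may thus assume that $\sigma=1$ and $U\sim\mathcal N(0,I_n)$. The vector $\beta$ becomes a random multiple of the original one. It is independent of $X$, and w.h.p. it satisfies Assumption 2 with $B/2$, which we rename $B$. Its dependence on $U$ is harmless: it enters a probability bound only in Lemma A2, where we condition on both.

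**Regressions.** For a set $F$, let $P_F$ be the projector on the columns of $X_F$. Let $b^F$ be the least squares vector, $r_F=Y-Xb^F$, and $R(F)=\|r_F\|^2$. Put $R^*=R(\hat S)$.

Write $X_{S^c}=X_S\Gamma+Z$ with $\Gamma=\Sigma_{SS}^{-1}\Sigma_{SS^c}$. Then $Z$ is independent of $X_S$ and has i.i.d. $\mathcal N(0,\Omega)$ rows. Like every Schur complement of $\Sigma$, the matrix $\Omega$ has eigenvalues in $[1/K,K]$.

Let $N=n-s$. Let $O$ be an $N\times n$ matrix, determined by $X_S$, with orthonormal rows and $OX_S=0$. Put

$$g=OU,\qquad G=OZ,\qquad X_S^+=(X_S^\top X_S)^{-1}X_S^\top .$$

Given $X_S$, the arrays $g$, $G$, $X_S^+U$, and $X_S^+Z$ are Gaussian and independent. If $A\subseteq S^c$ and $b=b^{S\cup A}$, then $b_A$ is the coefficient in the regression of $g$ on $G_A$, and

$$b_S-\beta_S=X_S^+U-X_S^+Z_Ab_A-\Gamma_Ab_A.\tag{A.1}$$

### A.2. Lemmas

**LEMMA A1.** *The following hold w.h.p.*

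*(a) For all $x\in\mathbb R$ and $\|v\|_0\le2k$,*
$$c_1n(x^2+\|v\|^2)\le\|xU+Xv\|^2\le C_1n(x^2+\|v\|^2).$$

*(b) For all $|F|\le2k$, both $\|P_FU\|^2$ and $\|(P_{S\cup F}-P_S)U\|^2$ are at most $12|F|\ell$.*

*(c) $\max_{i,j}|X_i^\top X_j/n-\Sigma_{ij}|$ and $\max_{i,j}|G_i^\top G_j/N-\Omega_{ij}|$ are at most $C\sqrt{\ell/n}$.*

**Proof.** (a) There are at most $e^{2Kn}$ sets $F$ of size $2k$. For each, $\Xi=(U,X_F\Sigma_{FF}^{-1/2})$ is a standard Gaussian matrix, so $\|\Xi\|\le C\sqrt n$ with probability at least $1-e^{-3Kn}$. For a unit vector $v$ and a small constant $\epsilon$,

$$\mathbb P(\|\Xi v\|\le\epsilon\sqrt n)\le(e\epsilon^2)^{n/2}\le e^{-3Kn}.$$

An $\epsilon/(2C)$-net of the unit sphere has $e^{o(n)}$ points, because $k=o(n)$. By a union bound, w.h.p. all these matrices have smallest singular value at least $\epsilon\sqrt n/2$.

(b) Given $X$, each variable is chi-square with at most $|F|$ degrees of freedom. Apply a union bound with $\mathbb P(\chi^2_d>x)\le2^{d/2}e^{-x/4}$.

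(c) Apply Bernstein's inequality and a union bound, using $\ell=o(n)$. □

Part (a) gives $R(F)\ge c_1n$ for $|F|\le k$. It also gives $c_1n\|v\|^2\le\|Gv\|^2\le C_1n\|v\|^2$ for $\|v\|_0\le k$. If $v$ is supported on $F$ and $\|U-Xv\|\le\|U\|$, then $\|Xv\|\le2\|P_FU\|$. Hence

$$\|v\|_0\le2k,\quad\|U-Xv\|\le\|U\|\quad\Longrightarrow\quad\|v\|^2\le Ck\ell/n\le CK.\tag{A.2}$$

This applies to $\hat\beta-\beta$, and to $b^F-\beta$ when $S\subseteq F$ and $|F|\le2k$.

**LEMMA A2.** *Fix $\epsilon\in(0,1)$ and let $1\le q\le k$. Let $\mathcal F$ be a deterministic family of at most $(p+1)^q$ sets, each of size at most $k$. W.h.p., for every $F\in\mathcal F$ there is $j\notin F$ with*

$$(X_j^\top r_F)^2\ge(2-\epsilon)\log(p/q)\,R(F).$$

**Proof.** Fix $F$ and let $E_0=F\cup S$. For $i=1,\dots,\lceil p/\ell^2\rceil$, choose deterministically $j_i\notin E_{i-1}$ with $\sum_{h\in E_{i-1}}\Sigma_{hj_i}^2\le1/\ell$, and put $E_i=E_{i-1}\cup\{j_i\}$. This is possible because each row of $\Sigma$ has norm at most $K$, so at most $K^2\ell|E_{i-1}|=o(p)$ indices violate the inequality.

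Given $U$, $\beta$, and $X_{E_{i-1}}$, the vector $r_F$ is fixed, and $X_{j_i}^\top r_F/\|r_F\|$ is normal with variance at least $1-K/\ell$. A nonzero mean only increases its two-sided tails. Since $\log(p/q)\ge\ell/K\to\infty$, the index $j_i$ satisfies the claim with conditional probability at least $(q/p)^{1-\epsilon/4}$.

All the trials therefore fail with probability at most $\exp(-qp^{\epsilon/(4K)}/\ell^2)$. This is $o((p+1)^{-q})$. □

Take $q=m$ and use Lemma A1(c). W.h.p., for all $F\supseteq S$ with $|F|\le k$,

$$\min_jR(F\cup\{j\})\le\big(1-(2-2\epsilon)L/n\big)R(F).\tag{A.3}$$

With $\epsilon=1/2$, this shows that adding a suitable covariate lowers $R$ by at least $c_2\ell$.

Conversely, let $A\subseteq S^c$ with $1\le|A|\le k$. Lemma A1 gives

$$c_1n\|b_A^{S\cup A}\|^2\le\|(P_{S\cup A}-P_S)U\|^2\le12|A|\ell .$$

Deleting the member of $A$ with the smallest absolute coefficient therefore raises $R$ by at most $C_2\ell$, where we may take $C_2\ge c_2$. Adding or deleting covariates until the model has size $k$, we obtain, for all $A\subseteq S^c$ with $|A|\le k$,

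$$R^*\le R(S\cup A)+C_2\ell(|A|-m)_+-c_2\ell(m-|A|)_+.\tag{A.4}$$

Let $\mathcal G$ be the event on which Lemma A1, inequality (A.4), and the lower bound on the coefficients hold. Then $\mathbb P(\mathcal G)\to1$.

The next lemma is a localized form of the increment bound of Schechtman (2006).

**LEMMA A3.** *Let $f:\mathbb R^{n'}\to\mathbb R$ be 1-Lipschitz and positively homogeneous. Let $(y,H)$ be a standard Gaussian $n'\times(1+d)$ matrix. Let $t\ge d\ge1$ and $\kappa>0$. With probability at least $1-4e^{-t}$,*

$$\left|\frac{f(y+Ha)}{\sqrt{1+\|a\|^2}}-f(y)\right|\le C_0\Big(\kappa\|a\|^2+\frac t\kappa\Big)\quad\text{for all }a\in\mathbb R^d,$$

*where $C_0$ is an absolute constant.*

**Proof.** Let $\zeta_a=f\big((y+Ha)/\sqrt{1+\|a\|^2}\big)$. The angle $\alpha$ between $(1,a)$ and $(1,a')$ is at most $\|a-a'\|$. The increment $\zeta_{a'}-\zeta_a$ has the law of $f(y_\alpha)-f(y_0)$, where $y_u=y\cos u+y'\sin u$ and $y'$ is an independent copy of $y$.

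For smooth $f$, this difference equals $\int_0^\alpha\nabla f(y_u)^\top\dot y_u\,du$. The derivative $\dot y_u$ is standard Gaussian and independent of $y_u$. Jensen's inequality gives

$$\mathbb E\exp\big(x(\zeta_{a'}-\zeta_a)\big)\le\exp\big(x^2\|a-a'\|^2/2\big),\qquad x\in\mathbb R.$$

The bound extends to every 1-Lipschitz $f$ by mollification.

For such a process on a Euclidean ball, Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives

$$\sup_{\|a\|\le r}|\zeta_a-\zeta_0|\le Cr(\sqrt d+\sqrt u)$$

with probability at least $1-2e^{-u}$. Apply it with $r_i=2^i\sqrt t/\kappa$ and $u_i=4^it$ for $i\ge0$. The failure probabilities sum to at most $4e^{-t}$, and the $i$th bound is at most $2C\kappa r_i^2$. For each $a$, the smallest $r_i\ge\|a\|$ satisfies $r_i^2\le\max(t/\kappa^2,4\|a\|^2)$. □

### A.3. Statement and Proof of Proposition A1

Let $|F|=k$. We call $D$ a *piece* of $F$ if $D=M\cup J$, where $M=S\setminus F$, $J\subseteq F\setminus S$, and no edge joins $S\cup J$ to $F\setminus(S\cup J)$.

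**PROPOSITION A1.** *For every deterministic nonempty set $D$ and every $t\ge|D|$, there is an event $\mathcal E(D,t)$ of probability at least $1-4e^{-t}$ with the following property. On $\mathcal E(D,t)\cap\mathcal G$, if $D$ is a piece of $\hat S$, then*

$$n\|(\hat\beta-\beta)_D\|^2+|D|\ell\le C_3t.\tag{A.5}$$

**Proof.** *Step 1: the event.* Put $M=D\cap S$, $J=D\setminus S$, $T=S\setminus M$, and $E=S\cup J=T\cup D$. Let $\mathcal A$ be the family of subsets of $E^c$ that have size $m+|M|-|J|$ and no edge to $E$. If $\mathcal A$ is empty, then $D$ is never a piece, so assume it is not. Each $A\in\mathcal A$ has $|A|\le k$ and $|E\cup A|=k+|M|\le2k$.

Write $X_{E^c}=X_E\Pi+\tilde X$ with $\Pi=\Sigma_{EE}^{-1}\Sigma_{EE^c}$. Then $\tilde X$ is independent of $(X_E,U)$, and

$$\|\Pi_A\|\le Ck\tau\quad\text{for all }A\in\mathcal A.\tag{A.6}$$

Let $\tilde O$, determined by $X_T$, have orthonormal rows spanning the orthogonal complement of the columns of $X_T$. Let $\Lambda$ be the conditional covariance of the covariates in $D$ given those in $T$. Define

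$$y=\tilde OU,\qquad H=\tilde OX_D\Lambda^{-1/2},\qquad f(z)=\min_{A\in\mathcal A}\min_v\|z-\tilde O\tilde X_Av\|.$$

Given $(X_T,\tilde X)$, the function $f$ is the distance to a fixed cone, and $(y,H)$ is standard Gaussian. Let $\mathcal E(D,t)$ be the event of Lemma A3 with $\kappa=\epsilon\sqrt n$. The constant $\epsilon$ is chosen in Step 3 and depends only on $K$.

*Step 2: an upper bound on $R^*$.* Let $A^*$ attain the minimum defining $f(y)$. Then $f(y)=\|r\|$, where $r$ is the residual from regressing $U$ on $(X_T,\tilde X_{A^*})$. We can write $r=U-Xv$, where $v$ is supported on $E\cup A^*$ and $v_J=-(\Pi_{A^*}v_{A^*})_J$. Since $\|r\|\le\|U\|$, Lemma A1, (A.2), and (A.6) give

$$c_1n\le f(y)^2\le C_1n,\qquad\|P_{E\cup A^*}r\|\le C\sqrt{k\ell},\qquad\|X_Jv_J\|\le Ck\tau\sqrt{k\ell}.$$

Consequently,

$$R(S\cup A^*)\le\|r+X_Jv_J\|^2\le f(y)^2+Ck^2\tau\ell\le f(y)^2+1.$$

Since $|A^*|-m=|M|-|J|$ and $c_2\le C_2$, inequality (A.4) yields

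$$R^*\le f(y)^2+1+C_2\ell|M|-c_2\ell|J|.\tag{A.7}$$

*Step 3: a lower bound on $R^*$.* If $D$ is a piece of $\hat S$, then $A=\hat S\setminus E$ belongs to $\mathcal A$, and

$$Y-X\hat\beta=U+X_Eu-\tilde X_A\hat\beta_A,\qquad u=(\beta-\hat\beta)_E-\Pi_A\hat\beta_A .$$

Multiplying by $\tilde O$ gives $\sqrt{R^*}\ge f(y+Ha)$ with $a=\Lambda^{1/2}u_D$. By (A.2) and (A.6), $\|a\|\le C$ and $n\|\Pi_A\hat\beta_A\|^2\le1$. Hence

$$n\|(\hat\beta-\beta)_D\|^2\le2Kn\|a\|^2+2.\tag{A.8}$$

Since $a$ is bounded, $\sqrt{1+\|a\|^2}\ge1+c\|a\|^2$. Lemma A3 and the lower bound on $f(y)$ then give

$$\sqrt{R^*}-f(y)\ge(c-C\epsilon)\sqrt n\,\|a\|^2-\frac{Ct}{\epsilon\sqrt n}.$$

Choose $\epsilon=c/(2C)$. Using $R^*\ge f(y)^2+2f(y)\big(\sqrt{R^*}-f(y)\big)$ and both bounds on $f(y)$, we obtain

$$R^*\ge f(y)^2+cn\|a\|^2-Ct.\tag{A.9}$$

*Step 4.* Combining (A.7)–(A.9) and using $t\ge1$,

$$cn\|(\hat\beta-\beta)_D\|^2+c_2\ell|J|\le Ct+C_2\ell|M|.$$

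Since $\hat\beta_M=0$, we have $n\|(\hat\beta-\beta)_D\|^2\ge B^2\ell|M|$. For $B$ large, half of the first term on the left is at least $(C_2+c_2)\ell|M|$. This proves (A.5). □

### A.4. Proof of Theorem 1

Call a set *anchored* if each of its connected components meets $W$. Add to the graph a root adjacent to every element of $W$. Since $|W|\le3p^{2\theta}$, all degrees are at most $p^{3\theta}$. An anchored set of size $d$, together with the root, is the range of a walk of length $2d$ around a spanning tree. There are thus at most $p^{6\theta d}$ anchored sets of size $d$.

For $|F|=k$, let $J(F)$ be the union of the components of $F\setminus S$ that meet $W$. Put $D(F)=(S\setminus F)\cup J(F)$. This set is anchored. It is a piece of $F$, because $W$ contains the neighbors of $S$. It is empty exactly when $F\cap W=S$.

The events $\mathcal E(D,7\theta|D|\ell)$ hold for all nonempty anchored $D$, except with probability at most $4\sum_{d\ge1}p^{-\theta d}\to0$. On their intersection with $\mathcal G$, a nonempty $D(\hat S)$ would give $1\le7C_3\theta$ by (A.5). This is false for small $\theta$. □

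We record a consequence for later use. Let $w$ be admissible and take $W_0=\{j:|w_j|>\tau\}$. If $A\cap W=\emptyset$, $|A|\le k$, and $\|b_A\|^2\le Ck\ell/n$, then

$$\|\Gamma_A\|+\|w_A\|\le Ck\tau,\qquad\|\Gamma_Ab_A\|+|w_A^\top b_A|=o(n^{-1/2}).\tag{A.10}$$

### A.5. Statement and Proof of Proposition A2

Let $\hat b$ be the almost surely unique minimizer of $\|g-Gb\|$ over $\|b\|_0\le m$. Let $\hat A$ be its support, and put $\hat\rho=\|g-G\hat b\|^2/\|g\|^2$. By Theorem 1, w.h.p. $\hat S=S\cup\hat A$ and $\hat\beta_{S^c}=\hat b$.

**PROPOSITION A2.** *We have $-\log\hat\rho=(1+o_p(1))\delta_n$. Both $\hat b^\top\Omega\hat b$ and $\|\hat b\|^2$ equal $(1+o_p(1))(1-e^{-\delta_n})$.*

**Proof.** *Step 1: the residual.* Applying (A.3) $m$ times gives $-\log\hat\rho\ge(1-o_p(1))\delta_n$.

For a fixed $m$-set $A\subseteq S^c$, the ratio $\rho_A=R(S\cup A)/R(S)$ is a product of independent $\mathrm{Beta}((N-i)/2,1/2)$ variables, $i=1,\dots,m$. The distribution function of the $\mathrm{Beta}(a,1/2)$ law is at most $x^a$. Hence $-(N-m)\log\rho_A$ is stochastically smaller than $\chi^2_{2m}$. Moreover, $\mathbb P(\chi^2_{2m}>x)\le\epsilon^{-m}e^{-(1-\epsilon)x/2}$ for $\epsilon\in(0,1)$.

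Fix $\alpha>0$. Since $L\to\infty$, a union bound over any deterministic family of at most $\exp((\alpha+o(1))mL)$ such sets gives

$$\max_A(-\log\rho_A)\le(\alpha+o_p(1))\delta_n.\tag{A.11}$$

As $\binom pm\le e^{m(L+1)}$, the family of all $m$-sets has $\alpha=1$. This proves the first claim.

*Step 2: the $\Omega$-norm.* For each support of size $m$, take a $1/\ell$-net, in the $\Omega$-norm, of the vectors with $v^\top\Omega v=1$. Together these nets have at most $\binom pm(3\ell)^m\le\exp(n\delta_n/2+o(n))$ points.

For a net point $v$, the vector $Gv$ is standard Gaussian and independent of $g$. Let $Q(v)=\|Gv\|^2/N$, and let $\rho(v)$ be the squared sine of the angle between $Gv$ and $g$. These two variables are independent, and $\rho(v)\sim\mathrm{Beta}((N-1)/2,1/2)$. For fixed $\epsilon\in(0,1)$,

$$\mathbb P\big(\rho(v)\le e^{-\delta_n+\epsilon^2/8},\ |Q(v)-1|>\epsilon\big)\le2\exp\Big(-\frac{N-1}{2}\Big(\delta_n-\frac{\epsilon^2}8\Big)-\frac{N\epsilon^2}8\Big).$$

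The sum over the nets is at most $\exp(-n\epsilon^2/16+o(n))\to0$.

By the two-sided bound on $\|Gv\|$, replacing $\hat b/(\hat b^\top\Omega\hat b)^{1/2}$ by a nearest net point on its support changes $\rho$ and $Q$ by $O(1/\ell)$. By Step 1 and $\delta_n\le2K$, that net point satisfies $\rho(v)\le e^{-\delta_n+\epsilon^2/8}$ w.h.p. It follows that

$$\|G\hat b\|^2=(1+o_p(1))\,N\,\hat b^\top\Omega\hat b .$$

We also have $\|G\hat b\|^2=(1-\hat\rho)\|g\|^2$ and $1-\hat\rho=(1+o_p(1))(1-e^{-\delta_n})$. This proves the claim for $\hat b^\top\Omega\hat b$. In particular, $\|\hat b\|^2$ has exact order $\delta_n$ w.h.p.

*Step 3: the Euclidean norm.* Fix $\epsilon\in(0,1)$ and put $d=\lceil\epsilon m/2\rceil$. Suppose that the graph induced on an $m$-set has at least $\epsilon m$ non-isolated vertices. Two-color a spanning forest of these vertices and take $d$ vertices from the larger color class. This shows that the set consists of an $(m-d)$-set and $d$ of its neighbors.

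For $\theta\le1/(3K)$, the number of such sets is at most

$$\binom p{m-d}\Big(\frac{emp^\theta}{d}\Big)^d\le\binom pm\Big(\frac{4e\,mp^{\theta}}{\epsilon p}\Big)^d\le\binom pm e^{-\epsilon mL/(4K)}.$$

By (A.11) with $\alpha=1-\epsilon/(4K)$ and the lower bound of Step 1, w.h.p. $\hat A$ is not one of them. The set $D$ of non-isolated vertices of $\hat A$ therefore has size $o_p(m)$.

By Theorem 1, $D$ is w.h.p. a piece of $\hat S$. The events $\mathcal E(D',2|D'|\ell)$ hold for all nonempty sets $D'$, except with probability at most $4\sum_{d\ge1}p^{-d}$. Hence (A.5) gives $\|\hat b_D\|^2\le C|D|\ell/n=o_p(\delta_n)$.

Finally, $\Omega=\Sigma_{S^cS^c}-\Gamma^\top\Sigma_{SS}\Gamma$ and $\Sigma$ has unit diagonal. With (A.10), this gives

$$\big|\hat b^\top\Omega\hat b-\|\hat b\|^2\big|\le K\|\hat b_D\|^2+\big(m\tau+K\|\Gamma_{\hat A}\|^2\big)\|\hat b\|^2=o_p(\delta_n).\qquad\square$$

### A.6. Proofs of Theorem 2 and Corollary 1

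Let $\xi=X_S^+(U-Z\hat b)$. Theorem 1, (A.1), (A.2), and (A.10) show that, for admissible $w$,

$$\|\hat\beta_S-\beta_S-\xi\|=o_p(n^{-1/2}),\qquad w_{S^c}^\top\hat\beta_{S^c}=o_p(n^{-1/2}).\tag{A.12}$$

The vector $\hat b$ is a function of $(g,G)$. By the conditional independence in Section A.1, we have exactly

$$\xi\mid(X_S,g,G)\ \sim\ \mathcal N\big(0,\ (1+\hat b^\top\Omega\hat b)(X_S^\top X_S)^{-1}\big).\tag{A.13}$$

Since $s=o(n)$, $\|n(X_S^\top X_S)^{-1}-\Sigma_{SS}^{-1}\|\to0$ in probability. By Proposition A2, $1+\hat b^\top\Omega\hat b\to2-e^{-\delta}$ in probability. This proves (4). Also $\|\xi\|^2=O_p(s/n)$, so $\|\hat\beta-\beta\|^2=\|\hat b\|^2+o_p(1)\to1-e^{-\delta}$.

For (5), Proposition A2 gives $\hat\sigma^2\to e^{-\delta}$ in probability. On the event $\hat S=S\cup\hat A$, block inversion gives

$$w_{\hat S}^\top(X_{\hat S}^\top X_{\hat S})^{-1}w_{\hat S}=w_S^\top(X_S^\top X_S)^{-1}w_S+z^\top(G_{\hat A}^\top G_{\hat A})^{-1}z,$$

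where $z=w_{\hat A}-\Gamma_{\hat A}^\top w_S-(X_S^+Z_{\hat A})^\top w_S$.

The first two terms of $z$ have norm $o_p(1)$ by (A.10). Given $(X_S,g,G)$, the squared norm of the third has mean

$$\operatorname{tr}(\Omega_{\hat A\hat A})\,w_S^\top(X_S^\top X_S)^{-1}w_S=O_p(m/n).$$

Thus $\|z\|=o_p(1)$. Since $G_{\hat A}^\top G_{\hat A}\succeq c_1nI$ w.h.p., the quadratic form in the denominator of $T_n(w)$ is $(V+o_p(1))/n$. The limiting variance of $T_n(w)$ is therefore $(2-e^{-\delta})/e^{-\delta}=2e^\delta-1$. This proves Theorem 2.

For Corollary 1(i), we have $\omega_n^{-2}-1=\|\hat b\|^2/\|\hat\beta_S\|^2$ w.h.p., and Proposition A2 gives the first claim. Next, $\hat\phi/\omega_n=\hat\beta/\|\hat\beta_S\|$. By (A.12) and a Taylor expansion,

$$w^\top(\hat\phi/\omega_n-\phi^\star)=\bar w_S^\top\xi+O_p(s/n)+o_p(n^{-1/2}).$$

For (ii), the difference of the two ratios equals $(u^\top\beta/u^\top\hat\beta)\,\tilde w^\top(\hat\beta-\beta)$. Applying (A.12) to $w$ and to $u$ shows that this is $\tilde w_S^\top\xi+o_p(n^{-1/2})$. Both limits now follow from (A.13). □

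### A.7. Proof of Theorem 3

*Step 1: fixed points.* Let $\phi\in\Phi_\eta$, and let $F$ be the $k$ retained indices. Put $\hat\upsilon=\phi^\top\hat c/\phi^\top\hat\Sigma\phi$, $b=\hat\upsilon\phi$, and $r=Y-Xb$. The vector (7) equals $\hat\upsilon^{-1}(b+\eta X^\top r/n)$. Its restriction to $F$ is a multiple of $b$, and $b^\top X^\top r=0$ by the choice of $\hat\upsilon$. Hence $X_F^\top r=0$, so that

$$b=b^F,\qquad\mu:=\min_{i\in F}|b_i|\ge\eta\max_j|X_j^\top r|/n.\tag{A.14}$$

All bounds below hold w.h.p., simultaneously for all fixed points. Lemma A2 with $q=k$ gives $\mu\ge c\sqrt{\ell/n}$.

*Step 2: an $l_2$ bound.* Bounds of this type are standard for hard thresholding (Jain, Tewari, and Kar, 2014). Let $M=S\setminus F$ and $b'=b^{F\cup S}$. The vector $X_{F\cup S}^\top X(b'-b)=X_{F\cup S}^\top r$ vanishes outside $M$. By Lemma A1(a) and (A.14),

$$\|b'-b\|\le C\sqrt{|M|}\,\mu .$$

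We also have $\mu\le\|b-\beta\|/\sqrt m$ and $|M|\le m/(B-1)$. For $B$ large, it follows that $\|b'-b\|\le\|b-\beta\|/2$. Applying (A.2) to $b'-\beta$ and using $m\ge k/2$, we obtain

$$\|b-\beta\|^2+\|b'-\beta\|^2\le Ck\ell/n,\qquad\|b'-b\|^2\le C|M|\ell/n.\tag{A.15}$$

In particular, $\|b'_{S^c}\|_1\le Ck\sqrt{\ell/n}=o(1)$.

*Step 3: location.* Take $W$ as in (A.10). Let $J=J(F)$ and $D=D(F)=M\cup J$ be as in Section A.4, and put $A=F\setminus(S\cup J)$. Two further bounds hold w.h.p.

- Every anchored set $J'\subseteq S^c$ satisfies $\|(P_{S\cup J'}-P_S)U\|^2\le28\theta|J'|\ell$. This follows from the count in Section A.4 and the chi-square bound in Lemma A1.
- All entries of $X_S^+U$, $X_S^+Z$, $w_S^\top X_S^+Z$, and $\phi_S^{\star\top}X_S^+Z$ are at most $C\sqrt{\ell/n}$ in absolute value. Indeed, given $X_S$, they are centered normal variables, and w.h.p. their variances are at most $C/n$.

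For $i\in J$ and $j\in A$, we have $|\Omega_{ij}|=|\Sigma_{ij}-\Sigma_{iS}\Gamma_j|\le Ck\tau$. By Lemma A1(c), each entry of $G_J^\top G_Ab'_A/n$ is therefore bounded in absolute value by

$$C\big(k\tau+\sqrt{\ell/n}\big)\,k\sqrt{\ell/n}=o\big(\sqrt{\ell/n}\big).$$

The normal equations for $b'$ give $G_J^\top G_Jb'_J=G_J^\top g-G_J^\top G_Ab'_A$. The projection of $g$ on the columns of $G_J$ has norm $\|(P_{S\cup J}-P_S)U\|$. Hence $n\|b'_J\|^2\le C\theta|J|\ell$.

Apply (A.1) to $b'$, and use the entrywise bounds, $\|\Gamma\|\le K^2$, and (A.10). This gives

$$n\|(b'-\beta)_M\|^2\le C|M|\ell+Cn\|b'_J\|^2 .$$

Combining these bounds with (A.15), Step 1, and Assumption 2,

$$B^2|M|\ell+c|J|\ell\le n\|(b-\beta)_D\|^2\le C|M|\ell+C\theta|J|\ell .$$

For $B$ large and $\theta$ small, this forces $M=J=\emptyset$. Thus $F\cap W=S$ and $b=b'$.

*Step 4: the expansion.* For $v\in\{w,\phi^\star\}$, equation (A.1), the bound (A.10), and the entrywise bounds give

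$$|v^\top(b-\hat\beta^o)|\le C\sqrt{\ell/n}\,\|b_{S^c}\|_1+o(n^{-1/2})\le Ck\ell/n+o(n^{-1/2}).$$

Since $\phi=b/\|b\|$, a Taylor expansion gives $w^\top(\phi-\phi^\star)=\bar w^\top(b-\beta)+O(\|b-\beta\|^2)$. Together with (A.15), this proves (8).

Next, $2(1-\phi^\top\phi^\star)=\|\phi-\phi^\star\|^2$. This quantity is at least $\|\phi_{S^c}\|^2\ge m\mu^2/\|b\|^2$ and at most $4\|b-\beta\|^2/\|\beta\|^2$. Step 1 and (A.15) now give (9).

*Step 5: existence.* Let $\eta\le1/C_1$ and $v=\hat\beta+\eta X^\top(Y-X\hat\beta)/n$. For every $k$-sparse vector $b$, Lemma A1(a) gives

$$0\le\|Y-Xb\|^2-R^*\le\frac n\eta\big(\|b-v\|^2-\|\hat\beta-v\|^2\big).$$

So $\hat\beta$ is a nearest $k$-sparse vector to $v$, that is, a truncation of $v$ to its $k$ largest entries. By the form of (7) found in Step 1, $\hat\phi\in\Phi_\eta$. □
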